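\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.05in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\bar{\mathcal{O}}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\vf}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{{\it Proof.}\ }
\newcommand{\qed}{\hfill\rule{.25cm}{.25cm}\medskip}

\begin{document}

\title{\textbf{A Short Proof of the Viscosity Property for Optimal
Execution in the Equilibrium Limit Order Book Model}}
\author{Claude}
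\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the optimal execution problem of Ma, Wang and Zhang. Under their
standing assumptions we give a short, self-contained proof that the value
function is continuous before the terminal time and is a viscosity solution
of their quasi-variational inequality, boundary conditions included. The proof
rests on backward induction over finitely many trading dates. Continuity at
the terminal time, which is part of the original statement, is shown to fail,
and the terminal limit is computed.

The dynamic programming principle at stopping times follows in a few lines.
Assuming that the equation has a classical solution with bounded derivatives
and with the corrected terminal value, we also construct an optimal strategy,
allowing a final block purchase, as a pathwise infimum of purchase times.
\end{abstract}

\noindent{\bf Keywords:} Limit order book, optimal execution, singular
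control, backward induction, viscosity solution, verification theorem.

\smallskip
\noindent{\it 2020 Mathematics subject classification:} 93E20, 49L25, 91G15.

\section{Introduction}

An investor who buys a large number of shares from a limit order book pays
more as the book becomes thinner. She may wait for new sell orders, but she is
then exposed to price movements and to cancellations. Ma, Wang and Zhang
\cite{MWZ} studied this trade-off in a model where the shape of the book comes
from an equilibrium among the sellers. The result is a singular control problem
with finite fuel, a state constraint, and jumps. Their main theorem
\cite[Theorem 6.4]{MWZ} states that its value function $V$ is a viscosity
solution of a quasi-variational inequality (QVI)
\[
\min\big(\sL[V],\sM[V]\big)=0,
\]
in which $\sL$ corresponds to waiting and $\sM$ to buying, and that
$\sL[V]=0$ when the book is empty. Viscosity characterizations have since been
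obtained in related models (see, e.g., \cite{CHLP,MN}), but we know of no other
proof of this theorem.

The proof in \cite{MWZ} goes through the dynamic programming principle (DPP)
at stopping times, which is obtained from regular conditional probabilities
and the pasting of almost optimal strategies. Each strategy is then replaced,
up to the first order arrival, by one adapted to a smaller filtration. An
It\^o formula for the controlled state and exit time estimates complete the
argument.

Our first purpose is to prove the theorem, under the same assumptions
(H1)--(H3), with none of these steps. If trading is allowed only at dates
$t_0<t_1<\cdots$, the value satisfies
\begin{equation}\label{intro}
V^\Gamma(t_j,\cdot)=BP_{t_j,t_{j+1}}V^\Gamma(t_{j+1},\cdot),
\end{equation}
where $P$ is the expectation without trading and $B$ is a minimum over a
compact interval of block sizes. By delaying orders slightly we show that
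$V^\Gamma$ converges to $V$ from above. A test function touching $V$ from below
therefore touches $V^\Gamma$ nearby, after a small perturbation. At that point
the investor either buys, which gives $\sM\le0$, or waits, which gives
$\sL\le0$ in the limit. Besides the usual moment estimates, we use only the
Markov property at fixed times and Dynkin's formula for the
{\it uncontrolled} state.

One part of the original statement has to be corrected. The definition of a
viscosity solution in \cite{MWZ} includes continuity at the terminal time $T$,
and under (H1)--(H3) the value function never has this property. We prove
every other assertion of the theorem, and we show that $V(T-,\cdot)$ is the
image of the terminal penalty under $B$ (Remark \ref{rem-T}).

Our second purpose is to shorten the proofs of two companion results, the DPP
at stopping times and the verification theorem
\cite[Theorems 5.4 and 7.4]{MWZ}. The latter assumes a classical solution, and
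needs the same correction at $T$ in order to have content. Here a pointwise
infimum takes the place of Zorn's lemma. Neither result is used for the main
theorem.

The general methods are classical. Obtaining dynamic programming from discrete
time is due to Nisio \cite{Nisio} (see also \cite{Krylov}), and Kato
\cite{Kato} applied this method to an execution problem; see \cite{AM} for a
recent discrete approximation of singular control with jumps. Passing to the
limit at contact points is the argument of Barles and Souganidis \cite{BS}. We
need no comparison principle, because the limit is identified beforehand. The
change of terminal value is known as face-lifting (cf.\ \cite{EMP}), and
describing a monotone control by one stopping time for each level is also well
known (cf.\ \cite{BK,KS}). Our contribution is to fit these methods to the
constrained order book dynamics.

We recall the model in \S\ref{s-prel} and compare strategies path by path in
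\S\ref{s-exec}. The recursion \eqref{intro} is studied in \S\ref{s-dpp}, and
the main theorem is proved in \S\ref{s-hjb}. The optimal strategy is
constructed in \S\ref{s-opt}.

\section{Preliminaries}\label{s-prel}

Let $W$ be a Brownian motion and $Y$ an independent compound Poisson process
with intensity $\lambda$ and jump law $\nu$, where $\int|u|\nu(du)<\infty$.
Let $\{\cF_s\}$ be their augmented filtration, which is right continuous. Fix
$T,K>0$ and put
\[
\cO:=(0,\infty)\times[0,K)\times(0,\infty),\qquad
\bO:=(0,\infty)\times[0,K]\times[0,\infty).
\]
A state $z=(x,k,q)\in\bO$ lists the fundamental price, the shares already
bought, and the volume of the book. The assumptions of \cite{MWZ} are as
follows.
\begin{description}
\item[(H1)] The functions $b(t,x)$ and $\sigma(t,x)$ are continuous in $t$ and
$L$-Lipschitz in $x$, with $\sigma(t,0)=0\le b(t,0)$.
\item[(H2)] The best ask price $U(x,q)>0$ is $L$-Lipschitz and non-decreasing
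in $x$, with $\partial_qU<0<\partial_{qq}U$.
\item[(H3)] The penalty $g(x,y)$ is $L$-Lipschitz, and increasing and convex
in $y\in[0,K]$, with $g(x,0)=0$ and $g(x,y)\ge U(x,0)y$.
\end{description}
They are in force throughout. We write $U(z):=U(x,q)$ and $G(z):=g(x,K-k)$.
By (H2) and (H3), $0<U\le L$ and $0\le G\le LK$. The letter $C$ denotes a
constant that may change from line to line. Fix an initial point
$(t,z)\in[0,T]\times\bO$.

\medskip\noindent{\bf 1. Price.}
Let $dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s$ with $X_t=x$. The solution
$X=X^{t,x}$ is positive and satisfies the standard estimates
\begin{equation}\label{sde}
\E\sup_{t\le r\le T}|X^{t,x}_r-X^{t,x'}_r|\le C|x-x'|,\qquad
\Big\|\sup_{t\le r\le s}|X_r-x|\Big\|_{L^4}\le C(1+x)\sqrt{s-t}.
\end{equation}

\noindent{\bf 2. Strategies.}
Let $\tau_0:=t$, and let $\tau_1<\tau_2<\cdots$ be the arrival times of $Y$
after $t$. A strategy is an adapted, left continuous, non-decreasing process
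$\pi$ with $\pi_t=k$, taken to be constant after $T$. Put
$\Delta\pi_s:=\pi_{s+}-\pi_s$, and $a_i(s):=\pi_{s\vee\tau_i}-\pi_{\tau_i}$ for
$s\in\R$. The volume of the book is given by $Q_t=q$ and
\begin{equation}\label{Q}
Q_s=Q_{\tau_i}-a_i(s),\quad \tau_i\le s<\tau_{i+1};\qquad
Q_{\tau_{i+1}}=\big(Q_{\tau_i}-a_i(\tau_{i+1})+\Delta Y_{\tau_{i+1}}\big)^+.
\end{equation}
Set $Z^\pi:=(X,\pi,Q)$. The strategy is {\it admissible}, written
$\pi\in\sA(t,z)$, if $\pi\le K$ and $Q\ge0$ on $[t,T]$. The continuous
admissible strategies form the set $\sA^c(t,z)$.

\medskip\noindent{\bf 3. Cost.}
A block purchase of size $a$ moves $z$ to $z+a\be$, where $\be:=(0,1,-1)$. It
is feasible if $0\le a\le\bar a(z):=q\wedge(K-k)$, and it is charged
$D(z,a):=\int_0^aU(z+u\be)du$. For bounded continuous $f$ define
\[
I^\pi_s(f):=\int_t^sf(r,Z^\pi_r)d\pi^c_r
+\sum_{t\le r<s}\int_0^{\Delta\pi_r}f(r,Z^\pi_r+u\be)du,
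\]
where $\pi^c$ is the continuous part of $\pi$. The cost (denoted $J^1$ in
\cite{MWZ}) and the value function are
\[
J(t,z;\pi):=\E\{I^\pi_T(U)+G(Z^\pi_T)\},\qquad
V(t,z):=\inf_{\pi\in\sA(t,z)}J(t,z;\pi).
\]
Both $I^\pi_s(U)$ and $V$ take values in $[0,LK]$.

It is convenient to count the cost share by share. The inverse
$\theta_i(y):=\inf\{r:a_i(r)>y\}\wedge T$ carries Lebesgue measure on
$[0,a_i(T))$ to $da_i$. It equals $r$ on each interval $[a_i(r),a_i(r+))$, and
$a_i(\theta_i(y))=y$ outside these intervals. Hence
\begin{equation}\label{share}
I^\pi_s(f)=\sum_{i:\,\tau_i<s}\int_0^{a_i(s\wedge\tau_{i+1})}
f\big(\theta_i(y),X_{\theta_i(y)},\pi_{\tau_i}+y,Q_{\tau_i}-y\big)dy,
\end{equation}
and almost surely the sum has finitely many terms.

\section{Optimal Execution Problem}\label{s-exec}

In this section we modify a strategy in two ways: by delaying its orders, and
by omitting the first few of them. For a partition
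$\Gamma=\{t=t_0<\cdots<t_N=T\}$, let $\sA^\Gamma(t,z)$ consist of the
admissible strategies that are constant on each $(t_j,t_{j+1}]$. Such a
strategy buys at each date $t_j<T$ an $\cF_{t_j}$-measurable amount in
$[0,\bar a(Z^\pi_{t_j})]$, and every such choice is admissible.

\begin{lem}\label{lem-delay}
Let $\pi\in\sA(t,z)$, and let $\Gamma_n$ be partitions of $[t,T]$ with mesh
tending to $0$. There are $\pi^n\in\sA^{\Gamma_n}(t,z)$ such that, almost
surely,
\[
Z^{\pi^n}_s\to Z^\pi_s\quad\mbox{and}\quad I^{\pi^n}_s(U)\to I^\pi_s(U)
\qquad\mbox{for all }s\in[t,T].
\]
There is also such a sequence in $\sA^c(t,z)$. In both cases
$J(t,z;\pi^n)\to J(t,z;\pi)$.
\end{lem}

\pf Let $\kappa_n(s)$ be the last point of $\Gamma_n$ strictly before $s$, with
$\kappa_n(t):=t$. In the two cases put, respectively,
\[
a^n_i(s):=a_i(\kappa_n(s))\qquad\mbox{and}\qquad
a^n_i(s):=n\int_{s-1/n}^sa_i(r)dr.
\]
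Then $0\le a^n_i\le a_i$, and $a^n_i\to a_i$ pointwise by left continuity. The
strategy $\pi^n_s:=k+\sum_ia^n_i(s\wedge\tau_{i+1})$ trades only on $\Gamma_n$
in the first case and is continuous in the second. Induction on $i$ in
\eqref{Q} gives $\pi^n\le\pi$, $Q^n\ge Q$ and $Z^{\pi^n}_s\to Z^\pi_s$. In
particular $\pi^n$ is admissible.

The inverses satisfy $\theta^n_i\ge\theta_i$. If $\theta_i(y)<r\le T$, then
$a^n_i(r)>y$, and so $\theta^n_i(y)\le r$, for large $n$. Thus
$\theta^n_i\to\theta_i$ pointwise. The remaining claims follow from
\eqref{share} by bounded convergence.
\qed

Consequently $V$ is also the infimum of $J$ over $\sA^c(t,z)$, so the two
definitions of the value function in \cite[(4.13)]{MWZ} agree. The next proof
adapts the coupling used for the variable $q$ in \cite[Proposition 5.1]{MWZ}
so as to treat all variables at once.

\begin{lem}\label{lem-lip}
$|V(t,z)-V(t,z')|\le C|z-z'|$ for all $t\in[0,T]$ and $z,z'\in\bO$.
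\end{lem}

\pf Let $\pi\in\sA^c(t,z)$ and $\delta:=|k-k'|+|q-q'|$. Starting from $z'$,
follow $\pi$ but omit its first $\delta$ shares:
\[
\eta:=(\pi-k)\wedge\delta,\qquad \pi':=k'+\pi-k-\eta.
\]
We claim that $Q'-Q\in[\eta-\delta,\eta+\delta]$ at all times. This is true at
time $t$, and $Q'-Q-\eta$ is constant between arrivals. An arrival replaces
$Q'-Q$ by a number between $0$ and its previous value, and the interval
contains $0$. The claim follows.

As long as $\eta<\delta$, the strategy $\pi'$ has bought nothing. Once
$\eta=\delta$, we have $Q'\ge Q$ and $\pi'\le\pi$. So $\pi'\in\sA^c(t,z')$.
Moreover $d\pi'\le d\pi$, $|\pi'-\pi|\le2\delta$ and $|Q'-Q|\le2\delta$. Since
$U\ge0$, \eqref{sde} gives
\[
J(t,z';\pi')-J(t,z;\pi)\le
\E\Big\{\int_t^T[U(Z^{\pi'}_s)-U(Z^\pi_s)]d\pi'_s
+G(Z^{\pi'}_T)-G(Z^\pi_T)\Big\}\le C|z-z'|.
\]
Take the infimum over $\pi$, and then exchange $z$ and $z'$.
\qed

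\section{Dynamic Programming Principle}\label{s-dpp}

Let $Z^{s,z}$ be the state started from $(s,z)$ when nothing is bought. The
operators of waiting and of buying are
\[
P_{s,r}f(z):=\E f(Z^{s,z}_r),\qquad
Bf(z):=\min_{0\le a\le\bar a(z)}\{D(z,a)+f(z+a\be)\}.
\]
Both preserve the bounded continuous functions on $\bO$. For $P$ this follows
from \eqref{sde} and \eqref{Q}. For $B$ it follows from the continuity of
$\bar a$, and the smallest minimizer is lower semicontinuous in $z$, hence
Borel. Two successive blocks act as one:
\begin{equation}\label{add}
D(z,a)=D(z,u)+D(z+u\be,a-u),\quad \bar a(z+u\be)=\bar a(z)-u,
\qquad 0\le u\le a\le\bar a(z).
\end{equation}
In particular $B^2=B$. For a partition $\Gamma$ of $[t,T]$, define continuous
functions with values in $[0,LK]$ by
\begin{equation}\label{scheme}
V^\Gamma(T,\cdot):=G,\qquad
V^\Gamma(t_j,\cdot):=BP_{t_j,t_{j+1}}V^\Gamma(t_{j+1},\cdot).
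\end{equation}

\begin{prop}\label{prop-scheme}
{\rm(i)} $V^\Gamma\ge V$ on $\Gamma\times\bO$, and $V^\Gamma(s,z)\to V(s,z)$ as
the mesh tends to $0$ along partitions containing $s$.

{\rm(ii)} $V(t,\cdot)=BV(t,\cdot)$ for $t<T$.

{\rm(iii)} For each $\pi\in\sA(t,z)$, the process
$S^\pi_s:=I^\pi_s(U)+V(s,Z^\pi_s)$ is a submartingale. Moreover,
\begin{equation}\label{dpp}
V(t,z)=\inf_{\pi\in\sA(t,z)}\E S^\pi_s,\qquad t\le s\le T.
\end{equation}
\end{prop}

\pf Let $\pi\in\sA^\Gamma(t,z)$ and
$R_j:=I^\pi_{t_j}(U)+V^\Gamma(t_j,Z^\pi_{t_j})$. With $\zeta:=Z^\pi_{t_j}$ and
$a:=\Delta\pi_{t_j}$, the Markov property of the uncontrolled state gives
\[
\E\{R_{j+1}-R_j\,|\,\cF_{t_j}\}
=D(\zeta,a)+P_{t_j,t_{j+1}}V^\Gamma(t_{j+1},\cdot)(\zeta+a\be)
-V^\Gamma(t_j,\zeta)\ge0.
\]
Equality holds if $a$ is the smallest minimizer in \eqref{scheme}. Therefore
$V^\Gamma(t,z)$ is the minimum of $J$ over $\sA^\Gamma(t,z)$. The same is true
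from any starting date in $\Gamma$, so Lemma \ref{lem-delay} yields (i).

Since $B^2=B$, we have $V^\Gamma(t,z)\le D(z,a)+V^\Gamma(t,z+a\be)$ for
feasible $a$ and $t<T$. In the limit $V\le BV$, and the choice $a=0$ gives the
reverse inequality. This is (ii).

For (iii), fix $s<r$ and first let $\pi\in\sA^\Gamma(t,z)$. The process $R$ is
a submartingale along every refinement of $\Gamma\cup\{s,r\}$. By (i) and
bounded convergence, $S^\pi_s\le\E\{S^\pi_r|\cF_s\}$. Lemmas \ref{lem-delay}
and \ref{lem-lip} extend this inequality to all admissible $\pi$. Finally,
$V(t,z)=S^\pi_t\le\E S^\pi_s\le\E S^\pi_T=J(t,z;\pi)$, and the infimum over
$\pi$ gives \eqref{dpp}.
\qed

Over a short time interval, any strategy is close to a single block. This
gives the regularity in time.

\begin{cor}\label{cor-time}
For $0\le t<s\le T$ and $z\in\bO$,
\begin{equation}\label{time}
|V(t,z)-BV(s,\cdot)(z)|\le C(1+x)\sqrt{s-t}.
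\end{equation}
Hence $V$ is continuous on $[0,T)\times\bO$, and it extends continuously from
this set to $[0,T]\times\bO$ with the value $BG$ at time $T$.
\end{cor}

\pf Let $\pi\in\sA(t,z)$ and $a:=(\pi_s-k)\wedge\bar a(z)$. On $\{\tau_1>s\}$
we have $Z^\pi_s=(X_s,k+a,q-a)$ and
$I^\pi_s(U)=\int_0^aU(X_{\theta_0(y)},q-y)dy$. The complement of this event has
probability at most $\lambda(s-t)$. By Lemma \ref{lem-lip} and \eqref{sde},
\[
\E\big|S^\pi_s-D(z,a)-V(s,z+a\be)\big|\le C(1+x)\sqrt{s-t}.
\]
Now $D(z,a)+V(s,z+a\be)\ge BV(s,\cdot)(z)$, with equality if $\pi$ buys a
minimizing block at time $t$ and nothing else. So \eqref{dpp} implies
\eqref{time}. The last assertion follows from Proposition
\ref{prop-scheme}(ii) and Lemma \ref{lem-lip}.
\qed

\begin{rem}\label{rem-T}{\rm
If $0<a\le\bar a(z)$, then (H2) and (H3) give
\[
G(z)-G(z+a\be)\ge g(x,a)\ge U(x,0)a>D(z,a).
\]
By \eqref{add} the largest block is therefore the minimizer in $BG$, and
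\[
V(T-,z)=BG(z)=D(z,\bar a(z))+G(z+\bar a(z)\be)<G(z)=V(T,z),\qquad z\in\cO.
\]
Thus $V$ is discontinuous at every point of $\{T\}\times\cO$. The estimate of
\cite[Corollary 5.3]{MWZ} fails for $t_2=T$; the last display in its proof
omits the effect of $\pi_{t_2}-k$.
\qed}
\end{rem}

The DPP at stopping times is now immediate, although we shall not need it.

\begin{cor}\label{cor-dpp}
For every stopping time $\tau$ with values in $[t,T]$,
\[
V(t,z)=\inf_{\pi\in\sA^c(t,z)}
\E\Big\{\int_t^\tau U(Z^\pi_s)d\pi_s+V(\tau,Z^\pi_\tau)\Big\}.
\]
\end{cor}

\pf For continuous $\pi$, the bounded submartingale $S^\pi$ is right continuous
by Corollary \ref{cor-time}. Optional sampling gives
$V(t,z)\le\E S^\pi_\tau\le J(t,z;\pi)$. Take the infimum over $\pi$.
\qed

\section{The HJB Equation}\label{s-hjb}

Let $C^{1,2}_b$ be the set of continuous functions $\vf$ on $[0,T]\times\bO$
for which $\partial_t\vf$, $\partial_x\vf$, $\partial_k\vf$, $\partial_q\vf$
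and $\partial_{xx}\vf$ are continuous and bounded. For such $\vf$ put
\begin{align*}
\sL[\vf]&:=\partial_t\vf+b\,\partial_x\vf+\tfrac12\sigma^2\partial_{xx}\vf
+\lambda\int_\R\big[\vf(t,x,k,(q+u)^+)-\vf(t,x,k,q)\big]\nu(du),\\
\sM[\vf]&:=U+\partial_k\vf-\partial_q\vf.
\end{align*}
The QVI with terminal value $\Phi$ reads
\begin{equation}\label{qvi}
\begin{gathered}
\min\big(\sL[v],\sM[v]\big)=0\quad\mbox{on }[0,T)\times\cO,\\
v(T,\cdot)=\Phi,\qquad v(t,x,K,q)=0,\qquad \sL[v](t,x,k,0)=0.
\end{gathered}
\end{equation}
We say that $\vf\in C^{1,2}_b$ {\it touches $v$ from above} (resp.\
{\it below}) at $p$ if $\vf(p)=v(p)$ and $\vf\ge v$ (resp.\ $\vf\le v$) on
$[0,T)\times\bO$.

\begin{defn}\label{def}
A function $v$ on $[0,T]\times\bO$, continuous on $[0,T)\times\bO$, is a
viscosity solution of \eqref{qvi} if $v(T,\cdot)=\Phi$, $v=0$ for $k=K$, and
the following holds. Whenever $\vf$ touches $v$ from above (resp.\ below) at
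$p=(t,x,k,q)$ with $t<T$ and $k<K$,

{\rm(i)} $\min(\sL[\vf],\sM[\vf])(p)\ge0$ (resp.\ $\le0$) if $q>0$;

{\rm(ii)} $\sL[\vf](p)\ge0$ (resp.\ $\le0$) if $q=0$.
\end{defn}

For $\Phi=G$ this contains all requirements of \cite[Definition 6.3]{MWZ}
except continuity at $T$, which Remark \ref{rem-T} rules out.

The operators $\sM$ and $\sL$ are the derivatives of buying and of waiting.
Indeed, let $p=(t,z)$ with $t<T$. If $\bar a(z)>0$, then clearly
\begin{equation}\label{dM}
\frac{D(z,u)+\vf(t,z+u\be)-\vf(p)}{u}\longrightarrow\sM[\vf](p)
\qquad\mbox{as }u\downarrow0.
\end{equation}
If $p_h=(t_h,z_h)\to p$ as $h\downarrow0$, then Dynkin's formula gives
\begin{equation}\label{dL}
\frac{P_{t_h,t_h+h}\vf(t_h+h,\cdot)(z_h)-\vf(p_h)}{h}
=\frac1h\,\E\int_{t_h}^{t_h+h}\sL[\vf](r,Z^{p_h}_r)dr
\longrightarrow\sL[\vf](p).
\end{equation}
The limit holds because $\sL[\vf]$ is continuous,
$\sup_{t_h\le r\le t_h+h}|Z^{p_h}_r-z|\to0$ in probability, and the bound
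$|\sL[\vf]|\le C(1+x^2)$ together with \eqref{sde} gives uniform integrability.

We can now prove the main theorem.

\begin{thm}\label{thm-main}
Under (H1)--(H3), $V$ is a viscosity solution of \eqref{qvi} with $\Phi=G$, in
the sense of Definition \ref{def}. If its value at time $T$ is replaced by
$BG$, it becomes a viscosity solution with $\Phi=BG$ that is continuous on all
of $[0,T]\times\bO$.
\end{thm}

\pf The conditions at $t=T$ and $k=K$ are clear from the definitions, and
continuity is Corollary \ref{cor-time}. Conditions (i) and (ii) do not involve
the value at $T$, so we need only check them for $V$. Fix $p=(t,z)$ with $t<T$
and $k<K$.

\smallskip
{\it Step 1.} Let $\vf$ touch $V$ from above at $p$. By \eqref{dpp} with
$\pi\equiv k$, and by Proposition \ref{prop-scheme}(ii),
\[
\vf(p)\le P_{t,t+h}\vf(t+h,\cdot)(z),\qquad \vf(p)\le D(z,u)+\vf(t,z+u\be)
\]
for $0<h<T-t$ and $0\le u\le\bar a(z)$. Hence $\sL[\vf](p)\ge0$ by \eqref{dL}.
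If $q>0$, then also $\sM[\vf](p)\ge0$ by \eqref{dM}.

\smallskip
{\it Step 2.} Let $\vf$ touch $V$ from below at $p$, where $q\ge0$. We show that
\begin{equation}\label{claim}
\sM[\vf](p)>0\quad\Longrightarrow\quad\sL[\vf](p)\le0,
\end{equation}
which completes the proof of (i). Note that $\vf(T,\cdot)\le BG\le G$, so
$\vf\le V$ at time $T$ as well. Let $\Gamma_h$ be the uniform partition of
$[t,T]$ with step $h=(T-t)/n$, and put
\[
V^h:=V^{\Gamma_h},\quad \ve_h:=\big(h+V^h(p)-V(p)\big)^{1/2},\quad
\psi:=1-\exp(-|\cdot-p|^2),\quad \vf_h:=\vf-\ve_h\psi.
\]
By Proposition \ref{prop-scheme}(i), $\ve_h\to0$ and
$V^h-\vf_h\ge\ve_h\psi$ on $\Gamma_h\times\bO$, while
$(V^h-\vf_h)(p)<\ve_h^2$. For small $h$ the set $\{\psi\le\ve_h\}$ is compact,
and it shrinks to $p$. So $V^h-\vf_h$ attains its minimum over
$\Gamma_h\times\bO$ at a point $p_h=(t_h,z_h)$, and $p_h\to p$. Thus
\begin{equation}\label{touch}
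\vf_h-\vf_h(p_h)\le V^h-V^h(p_h)\qquad\mbox{on }\Gamma_h\times\bO.
\end{equation}

Let $a$ be a minimizing block in \eqref{scheme} at $p_h$. If $a>0$, then
\eqref{add} gives
\[
D(z_h,u)+V^h(t_h,z_h+u\be)-V^h(p_h)\le0,\qquad 0<u\le a,
\]
and so $\sM[\vf_h](p_h)\le0$ by \eqref{touch} and \eqref{dM}. For small $h$
this is impossible, since $\sM[\vf_h](p_h)\to\sM[\vf](p)>0$. Hence $a=0$, that
is, $V^h(p_h)=P_{t_h,t_h+h}V^h(t_h+h,\cdot)(z_h)$. By \eqref{touch},
\[
P_{t_h,t_h+h}\vf_h(t_h+h,\cdot)(z_h)-\vf_h(p_h)\le0.
\]
Divide by $h$ and apply \eqref{dL} to $\vf$ and to $\psi$. This proves
\eqref{claim}.

\smallskip
{\it Step 3.} Let $\vf$ touch $V$ from below at $p=(t,x,k,0)$. For $\ve>0$, so
does $\vf-\chi$, where $\chi(q):=\ve(1-\exp(-q/\ve^2))\in[0,\ve]$. For small
$\ve$ we have $\sM[\vf-\chi](p)=\sM[\vf](p)+1/\ve>0$. Then \eqref{claim} gives
\[
0\ge\sL[\vf-\chi](p)\ge\sL[\vf](p)-\lambda\ve.
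\]
Letting $\ve\to0$ completes the proof of (ii).
\qed

\section{Description of Optimal Strategy}\label{s-opt}

We finally turn to the verification theorem. For $\Phi\in\{G,BG\}$ put
\[
J_\Phi(t,z;\pi):=\E\{I^\pi_T(U)+\Phi(Z^\pi_T)\}.
\]
Thus $J_G=J$, while $J_{BG}$ allows one last block at time $T$. For $t<T$ both
have infimum $V(t,z)$. Indeed, $\pi$ is left continuous and almost surely no
order arrives at $T$, so \eqref{dpp} and Corollary \ref{cor-time} give
\[
V(t,z)\le\lim_{s\uparrow T}\E S^\pi_s=J_{BG}(t,z;\pi)\le J(t,z;\pi).
\]

As in \cite[\S7]{MWZ}, given a classical solution $v$ we seek a maximal
strategy that buys only where $\sM[v]=0$. In terms of purchase times it can be
written down directly. Let $m$ be a continuous function on $[r,T]\times[0,A]$.
Call a non-decreasing map $\theta:[0,A]\to[r,T]$ a {\it schedule} if
$m(\theta(y),y)=0$ whenever $\theta(y)<T$. The constant $T$ is a schedule.
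Define
\begin{equation}\label{earliest}
\theta^*(y):=\inf\{\theta(y):\theta\mbox{ is a schedule}\},\qquad
a^*(s):=\mathrm{Leb}\{y\in[0,A]:\theta^*(y)<s\}.
\end{equation}
Then $a^*$ is non-decreasing and left continuous, with $a^*(r)=0$ and
$a^*\le A$.

\begin{lem}\label{lem-path}
{\rm(i)} If $y<a^*(T)$ and $s=\inf\{s':a^*(s')>y\}$, then $m(s,y)=0$.

{\rm(ii)} If $s<T$ and $m(s,\cdot)=0$ on $[a^*(s),c]$ for some
$c\in(a^*(s),A]$, then $a^*$ jumps at $s$.
\end{lem}

\pf Since $m$ is continuous, $\theta^*$ is itself a schedule. In (i) we have
$s=\theta^*(y+)<T$, so $m(s,y)=0$, again by continuity. In (ii), replace
$\theta^*$ by $\theta^*\wedge s$ on $[0,c]$. Nothing changes on $[0,a^*(s))$,
so the result is a schedule. By minimality $\theta^*\le s$ on $[0,c]$, and
hence $a^*(s+)\ge c$.
\qed

\begin{thm}\label{thm-ver}
Assume (H1)--(H3), let $\Phi\in\{G,BG\}$, and suppose that $v\in C^{1,2}_b$ is
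a classical solution of \eqref{qvi}. Then for each $(t,z)\in[0,T)\times\bO$
there is $\pi^*\in\sA(t,z)$ such that $v(t,z)=V(t,z)=J_\Phi(t,z;\pi^*)$.
\end{thm}

\pf By continuity, $\min(\sL[v],\sM[v])=0$ on $[0,T]\times\bO$. For
$\pi\in\sA(t,z)$, It\^o's formula between arrivals and the compensation formula
for the jumps of $Y$ give
\begin{equation}\label{gap}
J_\Phi(t,z;\pi)-v(t,z)
=\E\Big\{\int_t^T\sL[v](s,Z^\pi_s)ds+I^\pi_T(\sM[v])\Big\}\ge0.
\end{equation}
The martingale terms have mean zero by \eqref{sde}, the boundedness of the
derivatives of $v$, and the first moment of $\nu$. It remains to make both
terms in the expectation vanish.

Suppose that $\pi^*$ has been defined up to $\tau_i<T$. For each $\omega$ apply
\eqref{earliest} with
\[
r:=\tau_i,\qquad A:=\bar a(Z^{\pi^*}_{\tau_i}),\qquad
m(s,y):=\sM[v](s,X_s,\pi^*_{\tau_i}+y,Q_{\tau_i}-y),
\]
and set $\pi^*_s:=\pi^*_{\tau_i}+a^*(s)$ for
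$\tau_i\le s\le\tau_{i+1}\wedge T$. The constraints hold because $a^*\le A$.

To see that $\pi^*$ is adapted, fix $s<T$ and $y\ge0$. Let $H$ be the set of
pairs $(r,f)\in[t,s]\times C([t,s]\times[0,y])$ for which some non-decreasing
$\theta:[0,y]\to[r,s]$ satisfies $f(\theta(u),u)=0$ for all $u$. A uniformly
bounded sequence of monotone functions has a pointwise convergent subsequence
(Helly's theorem), so $H$ is closed. On the event
$\{\tau_i\le s,\ y\le A\}\in\cF_s$, the pair
$(\tau_i,m|_{[t,s]\times[0,y]})$ is $\cF_s$-measurable. It belongs to $H$
exactly when $\theta^*(y)\le s$, since a map $\theta$ as above extends to a
schedule by the value $T$. Hence $\{y\le A,\ \theta^*(y)\le s\}\in\cF_s$. As
$a^*(s)$ is the supremum of $0$ and the rational $y\in[0,A]$ with
$\theta^*(y)<s$, it is adapted.

By \eqref{share} and Lemma \ref{lem-path}(i), $I^{\pi^*}_T(\sM[v])=0$. Now
suppose that $\sL[v](s,Z^{\pi^*}_s)>0$ for some
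$s\in[\tau_i,\tau_{i+1}\wedge T)$. The boundary conditions imply $\sL[v]=0$
when $q=0$ or $k=K$, so $a^*(s)<A$. By continuity and the QVI, $m(s,\cdot)$
vanishes on an interval $[a^*(s),c]$ with $c>a^*(s)$. By Lemma
\ref{lem-path}(ii), $s$ is one of the countably many jump times of $\pi^*$.
Thus the time integral in \eqref{gap} vanishes as well.
\qed

\begin{rem}{\rm
The case $\Phi=G$ is \cite[Theorem 7.4]{MWZ}. Its hypothesis is never met,
since $v$ is continuous at $T$ and $V$ is not. For $\Phi=BG$ the hypothesis can
be met. For example, take $U(x,q)=1+e^{-q}$ and $g(x,y)=2y$, and let $\nu$ be
carried by $(-\infty,0]$. Then
\[
v(t,z):=BG(z)=\int_{q-K+k}^q\big(1+e^{-w^+}\big)dw
\]
belongs to $C^{1,2}_b$, vanishes for $k=K$, and is non-increasing in $q$. It
satisfies $\sM[v]=0$ and $\sL[v]\ge0$, with $\sL[v]=0$ at $q=0$.
\qed}
\end{rem}

\begin{thebibliography}{99}

\bibitem{AM}
Agostino, I. and Mastrolia, T. (2026), {\it Approximation of singular-stopping
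control driven by Hawkes processes via rescaled MDPs}. arXiv:2602.05025.

\bibitem{BK}
Baldursson, F. M. and Karatzas, I. (1997), {\it Irreversible investment and
industry equilibrium}. Finance Stoch., {\bf 1}, 69--89.

\bibitem{BS}
Barles, G. and Souganidis, P. E. (1991), {\it Convergence of approximation
schemes for fully nonlinear second order equations}. Asymptotic Anal.,
{\bf 4}, 271--283.

\bibitem{CHLP}
Chevalier, E., Hafsi, Y., Ly Vath, V., and Pulido, S. (2025), {\it Optimal
execution under liquidity uncertainty}. arXiv:2506.11813.

\bibitem{EMP}
Elie, R., Moreau, L., and Possama\"{\i}, D. (2017), {\it On a class of
path-dependent singular stochastic control problems}. arXiv:1701.08861.

\bibitem{KS}
Karatzas, I. and Shreve, S. E. (1984), {\it Connections between optimal
stopping and singular stochastic control I. Monotone follower problems}.
SIAM J. Control Optim., {\bf 22}, 856--877.

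\bibitem{Kato}
Kato, T. (2014), {\it An optimal execution problem with market impact}.
Finance Stoch., {\bf 18}, 695--732. arXiv:0907.3282.

\bibitem{Krylov}
Krylov, N. V. (1980), {\it Controlled Diffusion Processes}. Springer, New York.

\bibitem{MN}
Ma, J. and Noh, E. (2020), {\it Equilibrium model of limit order books: a
mean-field game view}. arXiv:2002.12857.

\bibitem{MWZ}
Ma, J., Wang, X., and Zhang, J. (2014), {\it Dynamic equilibrium limit order
book model and optimal execution problem}. arXiv:1401.4636. All statements and
numbers cited here refer to this version.

\bibitem{Nisio}
Nisio, M. (1976), {\it On a non-linear semi-group attached to stochastic
optimal control}. Publ. Res. Inst. Math. Sci., {\bf 12}, 513--537.

\end{thebibliography}
\end{document}
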